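\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bTheta}{\boldsymbol{\Theta}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\balpha}{\boldsymbol{\alpha}}

\title{A short proof of identifiability for mixtures of\\ multilayer stochastic block models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the identifiability theorem of De Santiago, Szafranski and Ambroise for their mixture of multilayer Stochastic Block Models (SBM). We compute the probabilities of one family of subgraphs and read every parameter from them by Lagrange interpolation. The argument needs no determinant, no matrix factorization and no reduction to another model. With $K$ clusters of observations and $Q$ components of views, it uses $\max(2K,4Q-2)$ observations and $2K-1$ views, under assumptions slightly weaker than the original ones.
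\end{abstract}

\section{Introduction}

The same individuals are often described by several sources of information, or \textit{views}, each of which can be recorded as a graph. One may then wish to group the individuals that behave alike, and also the views that carry similar information. The \textit{mimi-SBM} of \citet{desantiago2024} does both. Each observation has a hidden cluster, each view has a hidden component, and these labels set the probability of each edge.

The parameters of such a model can be interpreted only if the distribution of the data determines them. This is the theorem of \citet{desantiago2024}: under three distinctness conditions, $\max(2K,4Q)$ observations and $2K$ views identify a model with $K$ clusters and $Q$ components.

\paragraph{Contribution.}
We prove this theorem from a single identity. Fix one edge, whose endpoints lie in clusters $k$ and $l$ and whose view lies in component $s$. Further edges can be added so that each one multiplies the conditional probability of the configuration by a mean connectivity depending on $k$, on $l$, on $(k,l)$ or on $s$. Linear combinations of the resulting probabilities produce polynomials in these four quantities, and a product of Lagrange polynomials isolates one triple $(k,l,s)$.

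The point that requires care is the number of vertices. Isolating both $k$ and $l$ with pendant edges, as one does in a single layer, would take $2K+2Q-2$ vertices in all, which can exceed $\max(2K,4Q)$. We isolate $l$ instead by \textit{repeating the fixed edge in new views}, which takes no new vertex.

\paragraph{Organization of the paper.}
Section~\ref{sec:background} reviews earlier proofs and the ideas we borrow. Section~\ref{sec:model} defines the model and states the theorem. Appendix~\ref{sec:proof} contains the whole proof, which relies on none of the cited results.

\section{Background}
\label{sec:background}

Two lines of work are relevant: identifiability results for block models, and interpolation arguments for moments and subgraph densities.

\subsection{Identifiability of block models}

\paragraph{Single-layer SBM.}
\citet{allman2011} establish generic identifiability through Kruskal's theorem, and \citet{bickel2011} obtain identifiability from the probabilities of certain trees. \citet[Theorem~2.1]{celisse2012} show that $2K$ vertices suffice when the clusters have distinct expected degrees. They recover these degrees as the roots of a polynomial whose coefficients are minors of a Hankel matrix of star probabilities. Double stars and Vandermonde inversion then give the connection probabilities. Our subgraphs extend their double stars. Their method has been adapted to Latent Block Models (LBM) by \citet{keribin2015} and to multiplex networks by \citet{barbillon2017}.

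\paragraph{Mixture of multilayer SBM.}
The only earlier proof for the mimi-SBM that we know of is that of \citet[Appendix~A]{desantiago2024}. It runs the determinant argument three times: for the clusters, for the components, and for the $\tilde K=K(K+1)/2$ pairs of clusters, after flattening the data into an LBM. As written, the third run calls for moments up to order $2\tilde K-1$, and hence for $2\tilde K-1$ views, which is more than $2K$ when $K\geq2$. Our proof dispenses with the flattening and stays within the stated bounds.

\subsection{Polynomial interpolation}

Among distributions with at most $K$ atoms, each is determined by its first $2K-1$ moments \citep[see][]{lindsay1989}. Our treatment of the proportions is the standard interpolation proof of this fact \citep[see][]{wu2020}. In the theory of graph limits, linear combinations of rooted graphs are used to confine a vertex to a given block \citep{lovasz2008}. In particular, \citet{grzesik2023} use polynomials in the degrees of two roots when the blocks have distinct degrees, and our Equation~\eqref{eq:m} is the same device. It is also familiar in that theory that parallel edges produce powers of an edge weight \citep{lovasz2012}. What we add is the way of combining these devices across views in Proposition~\ref{prop:motif} and Equation~\eqref{eq:alpha}.

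\section{Mixture of Multilayer SBM}
\label{sec:model}

We keep the notation of \citet{desantiago2024}, except that latent variables are written as labels rather than as indicator vectors.

\paragraph{Observations.}
The data $\bA$ consist of $V$ undirected graphs, the views, on the same $N$ vertices. For $i<j$, we set $A_{ijv}=1$ if view $v$ contains the edge $\{i,j\}$, and $A_{ijv}=0$ otherwise.

\paragraph{Latent structures.}
Vertex $i$ has a cluster $Z_i\in\{1,\dots,K\}$ with distribution $\bpi$. View $v$ has a component $W_v\in\{1,\dots,Q\}$ with distribution $\brho$. All these labels are independent.

\subsection{Edge probabilities and their means}

Given the labels, the variables $A_{ijv}$, $i<j$, are independent, and $A_{ijv}$ is Bernoulli with mean $\alpha_{Z_iZ_jW_v}$, where $\alpha_{kls}=\alpha_{lks}\in[0,1]$. The parameter is $\bTheta=(\bpi,\brho,\balpha)$. Three families of mean connectivities are attached to it:
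\begin{equation}
\label{eq:means}
r_k=\sum_{l,s}\pi_l\rho_s\alpha_{kls},\qquad
t_s=\sum_{k,l}\pi_k\pi_l\alpha_{kls},\qquad
m_{kl}=\sum_{s}\rho_s\alpha_{kls}.
\end{equation}
They are the probabilities of an edge given, respectively, the cluster of one endpoint, the component of the view, and the clusters of both endpoints. In the original notation they read $\bpi^T\balpha_{k..}\brho$, $\bpi^T\balpha_{..s}\bpi$ and $\balpha_{kl.}\brho$.

\subsection{Identifiability}

\begin{theorem}
\label{thm:main}
Suppose that $N\geq\max(2K,4Q-2)$ and $V\geq 2K-1$. Let $\bTheta$ have positive proportions, distinct values $r_1,\dots,r_K$, distinct values $t_1,\dots,t_Q$ and, for each $k$, distinct values $m_{k1},\dots,m_{kK}$. Then any parameter $\bTheta'$ with $K$ clusters and $Q$ components that gives the same distribution to $\bA$ equals $\bTheta$, up to a permutation of the clusters and a permutation of the components.
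\end{theorem}

\begin{proof}
See Appendix~\ref{sec:proof}.
\end{proof}

This contains the theorem of \citet[Section~3.2]{desantiago2024}, which asks for $N\geq\max(2K,4Q)$ and $V\geq2K$, and for the $m_{kl}$ to be distinct over all unordered pairs $\{k,l\}$. Positivity of the proportions is implicit there, since the proof inverts $\operatorname{Diag}(\bpi)$ and $\operatorname{Diag}(\brho)$. It cannot be dropped, because $\alpha_{kls}$ has no effect on the data when $\pi_k\pi_l\rho_s=0$. No positivity or distinctness is required of $\bTheta'$.

\section*{Conclusion}

Identifiability of the mimi-SBM follows from one subgraph probability and Lagrange interpolation. The proof also shows what each assumption is for. The $r_k$ tell the clusters apart and the $t_s$ tell the components apart. The condition on the $m_{kl}$ only saves vertices, and it can be removed when $N$ is also at least $2K+2Q-2$ (Remark~\ref{rem:drop}). We do not know whether it can be removed for all $N$ and $V$ allowed by the theorem.

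\begin{thebibliography}{99}

\bibitem[Allman et~al.(2011)]{allman2011}
E.~S. Allman, C.~Matias, and J.~A. Rhodes.
Parameter identifiability in a class of random graph mixture models.
\textit{Journal of Statistical Planning and Inference}, 141:1719--1736, 2011.

\bibitem[Barbillon et~al.(2017)]{barbillon2017}
P.~Barbillon, S.~Donnet, E.~Lazega, and A.~Bar-Hen.
Stochastic block models for multiplex networks: an application to a multilevel network of researchers.
\textit{Journal of the Royal Statistical Society, Series A}, 180:295--314, 2017. See also arXiv:1501.06444, Appendix~A.

\bibitem[Bickel et~al.(2011)]{bickel2011}
P.~J. Bickel, A.~Chen, and E.~Levina.
The method of moments and degree distributions for network models.
\textit{The Annals of Statistics}, 39:2280--2301, 2011.

\bibitem[Celisse et~al.(2012)]{celisse2012}
A.~Celisse, J.-J. Daudin, and L.~Pierre.
Consistency of maximum-likelihood and variational estimators in the stochastic block model.
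\textit{Electronic Journal of Statistics}, 6:1847--1899, 2012.

\bibitem[De~Santiago et~al.(2024)]{desantiago2024}
K.~De~Santiago, M.~Szafranski, and C.~Ambroise.
Mixture of multilayer stochastic block models for multiview clustering.
arXiv:2401.04682, 2024.

\bibitem[Grzesik et~al.(2023)]{grzesik2023}
A.~Grzesik, D.~Kr\'al', and O.~Pikhurko.
Forcing generalized quasirandom graphs efficiently.
arXiv:2303.04041, 2023.

\bibitem[Keribin et~al.(2015)]{keribin2015}
C.~Keribin, V.~Brault, G.~Celeux, and G.~Govaert.
Estimation and selection for the latent block model on categorical data.
\textit{Statistics and Computing}, 25:1201--1216, 2015.

\bibitem[Lindsay(1989)]{lindsay1989}
B.~G. Lindsay.
Moment matrices: applications in mixtures.
\textit{The Annals of Statistics}, 17:722--740, 1989.

\bibitem[Lov\'asz(2012)]{lovasz2012}
L.~Lov\'asz.
\textit{Large Networks and Graph Limits}.
American Mathematical Society, 2012.

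\bibitem[Lov\'asz and S\'os(2008)]{lovasz2008}
L.~Lov\'asz and V.~T. S\'os.
Generalized quasirandom graphs.
\textit{Journal of Combinatorial Theory, Series B}, 98:146--163, 2008.

\bibitem[Wu and Yang(2020)]{wu2020}
Y.~Wu and P.~Yang.
Optimal estimation of Gaussian mixtures via denoised method of moments.
\textit{The Annals of Statistics}, 48:1981--2007, 2020.

\end{thebibliography}

\newpage
\appendix

\section{Identifiability}
\label{sec:proof}

We prove Theorem~\ref{thm:main}. Let $\bTheta$ and $\bTheta'$ give the same distribution to $\bA$, and mark with a prime every quantity computed from $\bTheta'$. For a finite set $S\subset\mathbb R$ and $u\in S$, the \textit{selector of $u$ in $S$} is the Lagrange polynomial $\prod_{e\in S\setminus\{u\}}(x-e)/(u-e)$. It has degree $|S|-1$, equals $1$ at $u$ and vanishes on the rest of $S$.

\subsection{Assumptions}

\begin{enumerate}[{$\mathcal{A}$}1:]
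\item The $\pi_k$ are positive and the $r_k$ are distinct.
\item The $\rho_s$ are positive and the $t_s$ are distinct.
\item For each $k$, the values $m_{k1},\dots,m_{kK}$ are distinct.
\item $N\geq 2K$, $N\geq 4Q-2$ and $V\geq 2K-1$.
\end{enumerate}

\subsection{Subgraph probabilities}

For a real polynomial $P(x,y,z,w)$, put
\begin{equation}
\label{eq:Lambda}
\Lambda(P)=\sum_{k,l,s}\pi_k\pi_l\rho_s\,\alpha_{kls}\,P(r_k,r_l,m_{kl},t_s).
\end{equation}
This sum is unchanged when the clusters or the components are relabeled.

\begin{proposition}[Relation between $\Lambda$ and $\Lambda'$]
\label{prop:motif}
Say that the monomial $x^ay^bz^cw^d$ uses $2+a+b+2d$ vertices and $1+a+b+c$ views. If every monomial of $P$ uses at most $N$ vertices and at most $V$ views, then $\Lambda(P)=\Lambda'(P)$.
\end{proposition}

\begin{proof}
By linearity we may take $P=x^ay^bz^cw^d$. Consider the edges listed below, where a vertex or a view is \textit{new} if it serves for that one edge only.
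\begin{center}
\begin{tabular}{cllc}
\hline
Number of edges & Endpoints & View & Factor\\
\hline
$1$ & $1$ and $2$ & $1$ & $\alpha_{kls}$\\
$a$ & $1$ and a new vertex & new & $r_k$\\
$b$ & $2$ and a new vertex & new & $r_l$\\
$c$ & $1$ and $2$ & new & $m_{kl}$\\
$d$ & two new vertices & $1$ & $t_s$\\
\hline
\end{tabular}
\end{center}
They occupy $2+a+b+2d\leq N$ vertices and $1+a+b+c\leq V$ views, and they correspond to distinct entries of $\bA$. Given all the labels, the probability that all these edges are present is therefore a product of entries of $\balpha$, one for each edge.

Fix $(Z_1,Z_2,W_1)=(k,l,s)$. The other labels are independent and each occurs in at most one factor, so the factors can be averaged separately. By~\eqref{eq:means}, their averages are those in the last column, with product $\alpha_{kls}\,r_k^a\,r_l^b\,m_{kl}^c\,t_s^d$. Averaging over $(k,l,s)$ shows that the edges are all present with probability $\Lambda(P)$. Under $\bTheta'$ the same event has probability $\Lambda'(P)$, so the two are equal.
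\end{proof}

\subsection{Identifiability of $\bpi$}

For $0\leq a\leq2K-2$, the monomial $x^a$ uses at most $2K$ vertices and $2K-1$ views, and $\Lambda(x^a)=\sum_k\pi_kr_k^{a+1}$. Proposition~\ref{prop:motif}, together with $\sum_k\pi_k=\sum_k\pi'_k=1$, gives
\[
\sum_l\pi_l\,f(r_l)=\sum_l\pi'_l\,f(r'_l)
\qquad\text{for every polynomial $f$ of degree at most $2K-1$.}
\]
Take for $f$ the selector of $r_k$ in $\{r_1,\dots,r_K,r'_1,\dots,r'_K\}$. By $\mathcal A1$,
\[
0<\pi_k=\sum_{l:\,r'_l=r_k}\pi'_l .
\]
So each of the $K$ distinct numbers $r_k$ appears in the list $r'_1,\dots,r'_K$, necessarily exactly once. After relabeling the clusters of $\bTheta'$, we have $r'_k=r_k$ and $\pi'_k=\pi_k$ for all $k$.

\subsection{Identifiability of $\brho$}

For $0\leq d\leq2Q-2$, the monomial $w^d$ uses at most $4Q-2$ vertices and one view, and $\Lambda(w^d)=\sum_s\rho_st_s^{d+1}$. The preceding argument thus applies with $(Q,\rho_s,t_s,\mathcal A2)$ in place of $(K,\pi_k,r_k,\mathcal A1)$. After relabeling the components of $\bTheta'$, which does not affect the $r'_k$, we have $t'_s=t_s$ and $\rho'_s=\rho_s$ for all $s$.

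\subsection{Identifiability of $\balpha$}

Let $f_k$ be the selector of $r_k$ in $\{r_1,\dots,r_K\}$. By $\mathcal A1$,
\begin{equation}
\label{eq:m}
\Lambda\bigl(f_k(x)f_l(y)\bigr)=\pi_k\pi_l\,m_{kl}.
\end{equation}
Since $r'=r$ and $\bpi'=\bpi$, the value of $\Lambda'$ at the same polynomial is $\pi_k\pi_l\,m'_{kl}$. Its monomials use at most $2K$ vertices and $2K-1$ views, so Proposition~\ref{prop:motif} gives $m'_{kl}=m_{kl}$ for all $k,l$.

Now let $g_{kl}$ be the selector of $m_{kl}$ in $\{m_{k1},\dots,m_{kK}\}$, and $h_s$ the selector of $t_s$ in $\{t_1,\dots,t_Q\}$. Insert $f_k(x)\,g_{kl}(z)\,h_s(w)$ in the sum~\eqref{eq:Lambda}. The first factor keeps only the terms whose first index is $k$. Among these, by $\mathcal A3$, the second keeps only those whose second index is $l$. By $\mathcal A2$, the third keeps only the component $s$. Hence
\begin{equation}
\label{eq:alpha}
\Lambda\bigl(f_k(x)\,g_{kl}(z)\,h_s(w)\bigr)=\pi_k\pi_l\rho_s\,\alpha_{kls}.
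\end{equation}
The two parameters share $\bpi$, $\brho$, $r$, $m$ and $t$, so the value of $\Lambda'$ at this polynomial is $\pi_k\pi_l\rho_s\,\alpha'_{kls}$. Its monomials have $a,c\leq K-1$, $b=0$ and $d\leq Q-1$. By $\mathcal A4$, they use at most $2K-1\leq V$ views and at most
\[
K+2Q-1=\frac{2K+(4Q-2)}{2}\leq N
\]
vertices. Proposition~\ref{prop:motif} and $\pi_k\pi_l\rho_s>0$ give $\alpha'_{kls}=\alpha_{kls}$, which proves Theorem~\ref{thm:main}. \qed

\begin{remark}
\label{rem:drop}
If moreover $N\geq2K+2Q-2$, Assumption $\mathcal A3$ is not needed. Equation~\eqref{eq:alpha} holds with $f_l(y)$ in place of $g_{kl}(z)$, and the monomials then use at most $2K+2Q-2$ vertices and $2K-1$ views.
\end{remark}

\end{document}
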